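# Long-time behavior and sharp convergence rates of genetic algorithms for global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic Algorithms (GA) minimize a function by repeated selection, crossover and mutation of a population of points. Borghi and Pareschi proved that, in a kinetic approximation with strong Boltzmann selection, the population mean visits a prescribed neighborhood of the global minimizer, provided the minimizer lies in the support of the initial distribution. We show that, above a selection threshold independent of the initial distribution, the kinetic model has a unique steady state, which attracts every probability measure exponentially fast. The objective only needs to be continuous, with a unique minimizer and at least quadratic growth. We determine the worst-case error of the steady state, including its leading constant. We then prove convergence of the algorithm itself, with finitely many individuals and Boltzmann or rank-based selection. The estimates hold for a time exponential in the population size, and the cost of a given accuracy is optimal up to logarithms. Some limit on the time is necessary: on an admissible objective, finite populations escape to infinity although the kinetic model converges.

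## 1 Introduction

Genetic algorithms are among the most widely used methods for minimizing a non-convex function from its values alone. They are hard to analyze because selection couples all the individuals, and crossover makes the law of the offspring quadratic in the law of the parents. Kinetic theory addresses both features by replacing a large population with one probability measure that evolves nonlinearly; see the survey [3].

Borghi and Pareschi [4] derived such a model for real-valued GA and analyzed it with the quantitative Laplace principle of [11]. Their main result [4, Theorem 4.1] concerns Boltzmann selection with inverse temperature $\alpha$. The objective is locally Lipschitz, grows exactly quadratically, and is polynomially conditioned at its minimizer $x^\star$. The initial distribution has a finite second moment and $x^\star$ in its support. For each $\epsilon>0$ there is then an $\alpha$ for which the kinetic mean comes within $\epsilon$ of $x^\star$ in a time of order $\log(1/\epsilon)$. The theorem does not describe later times. Steady states and decreasing mutation are studied there numerically, and rank-based selection and finite populations are left open.

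Since then, Borghi [2] has proved propagation of chaos on bounded time intervals, for fitness functions bounded away from zero. Malo et al. [14] obtain convergence of general population methods from a drift inequality, which must be verified for each algorithm. More is known for Consensus-Based Optimization (CBO), including long-time error bounds [1] and uniform-in-time propagation of chaos [12]. Closest to our first theorem, Fornasier, Huang, Klemenc and Malaspina [10] prove exponential convergence of CBO with constant noise to a Gaussian invariant measure, for $\alpha$ above a threshold that may depend on the initial datum. With midpoint crossover and full replacement, the kinetic GA is also Fisher's infinitesimal model. Convergence to equilibrium for that model is known for quadratic [5] and strongly convex [6] selection, and perturbative results are available in continuous time [13, 17].

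In this work we describe the whole evolution of the kinetic GA under strong non-convex selection, and we prove error bounds directly for the finite population. Table 1 compares the results with [4].

| | [4, Theorem 4.1] | Theorem 3.1 | Theorem 4.1 |
|---|---|---|---|
| Population | kinetic | kinetic | finite or kinetic |
| Selection | Boltzmann | Boltzmann | Boltzmann or rank-based |
| Growth at infinity | exactly quadratic | at least quadratic | not required |
| $x^\star$ in initial support | required | not required | replaced by a weaker condition |
| Time range | up to the first visit | all times | exponential in the population size |

*Table 1: Convergence results for the genetic algorithm of [4].*

Section 2 recalls the model. Sections 3 and 4 treat the kinetic model and the particle system, respectively. Section 5 shows that the rates, the growth condition and the finiteness of the time horizon are sharp. Section 6 lists some open questions.

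## 2 Genetic algorithms and their kinetic approximation

We look for the global minimizer $x^\star$ of a continuous function $\mathcal E:\mathbb R^d\to\mathbb R$. Let $\mathcal P$ be the set of probability measures on $\mathbb R^d$, and $\mathcal P_n$ the subset with finite $n$-th moment. We write $m[f]=\int x\,df$ and $M[f]=\int|x|^2df$. The total variation norm is $\|\cdot\|$, the 1-Wasserstein distance is $W_1$, and $B_r(z)$ is a closed ball, with $B_r=B_r(0)$.

### 2.1 Selection, crossover and mutation

Given a population $f\in\mathcal P$, two parents $x,x_*$ are drawn independently from a measure $\eta[f]$. *Boltzmann selection* with parameter $\alpha>0$ is defined by
$$d\eta[f]=\frac{e^{-\alpha\mathcal E}}{Z[f]}\,df,\qquad Z[f]=\int e^{-\alpha\mathcal E}df. \tag{2.1}$$
*Rank selection* of integer order $s\ge2$ is defined by
$$d\eta[f]=\frac{u^{s-1}}{\int u^{s-1}df}\,df,\qquad u(x)=f(\{y:\mathcal E(y)\ge\mathcal E(x)\}). \tag{2.2}$$
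The case $s=2$ is the rank selection of [4]. When ties have probability zero, (2.2) is the law of the best of $s$ independent samples.

For a fixed crossover vector $\gamma\in[0,1]^d$, the offspring is $Y+\sigma\xi$, where
$$Y=(1-\gamma)\odot x+\gamma\odot x_*,\qquad \xi\sim\mathcal N(0,I_d),$$
and $\odot$ is the componentwise product. We denote by $Q_\sigma[\eta]$ both the law and the density of the offspring of independent parents with law $\eta$.

### 2.2 The particle system and the kinetic model

Fix $\tau\in(0,1]$ and mutation strengths $\sigma_k>0$. The algorithm starts from $N$ independent samples of $f_0$. Let $f_k^N$ be the empirical measure of generation $k$. Conditionally on the past, and independently for $i=1,\dots,N$,
$$X_i^{(k+1)}\sim(1-\tau)\,\delta_{X_i^{(k)}}+\tau\,Q_{\sigma_k}\big[\eta[f_k^N]\big]. \tag{2.3}$$
The kinetic model of [4] is
$$f_{k+1}=(1-\tau)f_k+\tau\,Q_{\sigma_k}\big[\eta[f_k]\big]. \tag{2.4}$$

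Both dynamics commute with translations and ignore constants added to $\mathcal E$. In the proofs of Sections 3 and 4 we therefore take $x^\star=0$ and $\mathcal E(0)=0$. When $\sigma$ is fixed we write $Q=Q_\sigma$, and $G$ is the density of $\mathcal N(0,\sigma^2I_d)$.

**Lemma 2.1.** *For $\eta,\tilde\eta\in\mathcal P_2$,*
$$m[Q[\eta]]=m[\eta],\qquad M[Q[\eta]]\le M[\eta]+d\sigma^2, \tag{2.5}$$
$$G(0)\,e^{-(|x|^2+M[\eta])/\sigma^2}\le Q[\eta](x)\le G(0), \tag{2.6}$$
$$\sup_x|Q[\eta]-Q[\tilde\eta]|\le\frac{2G(0)}\sigma W_1(\eta,\tilde\eta),\qquad \|Q[\eta]-Q[\tilde\eta]\|\le\frac2\sigma W_1(\eta,\tilde\eta). \tag{2.7}$$

*Proof.* We have $\mathbb EY=m[\eta]$, and convexity in each coordinate gives $\mathbb E|Y|^2\le M[\eta]$. This proves (2.5). Since $Q[\eta](x)=\mathbb E\,G(x-Y)$, (2.6) follows from $|x-Y|^2\le2|x|^2+2|Y|^2$ and Jensen's inequality. Coupling each parent optimally gives $\mathbb E|Y-\tilde Y|\le2W_1(\eta,\tilde\eta)$. Finally, a unit directional derivative of $G$ has supremum at most $G(0)/\sigma$ and $L^1$ norm at most $1/\sigma$, which yields (2.7). ∎

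## 3 Convergence analysis of the kinetic model

In this section we consider (2.4) with Boltzmann selection and $\sigma_k\equiv\sigma$. We state the assumptions and the theorem, outline the argument, and then give the details.

**Assumption 3.1.** $\mathcal E$ is continuous, has a unique global minimizer $x^\star$, and $\liminf_{|x|\to\infty}\mathcal E(x)/|x|^2>0$.

**Assumption 3.2.** $\mathcal E$ is continuous, and there are $0<q\le p$ and $c_p,c_q,R_p,\mathcal E_\infty>0$ such that
$$\begin{cases}c_p|x-x^\star|^p\le\mathcal E(x)-\mathcal E(x^\star)\le c_q|x-x^\star|^q&\text{if }|x-x^\star|\le R_p,\\ \mathcal E(x)-\mathcal E(x^\star)>\mathcal E_\infty&\text{otherwise.}\end{cases}$$

The hypotheses of [4] imply both assumptions, with $q=1$. They also include the bounds $|\mathcal E(x)-\mathcal E(y)|\le C(1+|x|+|y|)|x-y|$ and $\mathcal E(x)\le C(1+|x|^2)$, which we do not need. In this section, Assumption 3.2 is used only for explicit rates.

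Let $\pi_\alpha$ be the probability measure with density $e^{-\alpha\mathcal E}/I_\alpha$, where $I_\alpha=\int e^{-\alpha\mathcal E}dx$. Set
$$\omega_\alpha=\Big(\int|x-x^\star|^2d\pi_\alpha\Big)^{1/2}.$$
We check below that $\omega_\alpha\to0$ as $\alpha\to\infty$.

**Theorem 3.1.** *Let $\mathcal E$ satisfy Assumption 3.1, and fix $\sigma>0$ and $\kappa\in(0,1)$. There is $\alpha_0=\alpha_0(\mathcal E,\sigma,\kappa)$ such that the following holds for all $\alpha\ge\alpha_0$, $\tau\in(0,1]$ and $\gamma\in[0,1]^d$.*

*i) Equation (2.4) has a unique steady state $F_\alpha\in\mathcal P$. For every $f_0\in\mathcal P$ there is a constant $C$, independent of $k$, such that*
$$\|f_k-F_\alpha\|\le C\big(1-(1-\kappa)\tau\big)^k\qquad\text{for all }k\ge0.$$
*If $f_0\in\mathcal P_1$, a bound of the same form holds for $|m[f_k]-m[F_\alpha]|$.*

*ii) The steady state satisfies*
$$\|F_\alpha-\mathcal N(x^\star,\sigma^2I_d)\|\le3\omega_\alpha/\sigma,\qquad|m[F_\alpha]-m[\pi_\alpha]|\le3\omega_\alpha^2/\sigma.$$

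*Furthermore, as $\alpha\to\infty$:*

*iii) If Assumption 3.2 holds with $q=p$, then $|m[F_\alpha]-x^\star|=O(\alpha^{-1/p})$. If it holds with $q<p$, then*
$$\limsup_{\alpha\to\infty}\ \frac{\alpha}{\log\alpha}\,|m[F_\alpha]-x^\star|^p\le\frac d{c_p}\Big(\frac1q-\frac1p\Big). \tag{3.1}$$

*iv) If $f_0\in\mathcal P_1$ and $x^\star\in\operatorname{supp}f_0$, then*
$$\sup_{k\ge0}\big|m[f_k]-x^\star-(1-\tau)^k(m[f_0]-x^\star)\big|\longrightarrow0.$$

The proof has two steps. First, we show that the free energy $-\alpha^{-1}\log Z[f_k]$ is a Lyapunov function. It controls the second moment of the parents, which in turn controls the free energy of the offspring, with a gain of a factor $1/\alpha$. The parents therefore concentrate near $x^\star$ from any initial datum. Second, once they have concentrated, selection turns a uniform bound on the difference of two populations into a much smaller $W_1$ bound on the difference of their parents. Together with (2.7), this gives a contraction.

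**Remark 3.1.**

- Part iv) extends the estimate of [4] to all times. For large $\alpha$, the error is at most $\epsilon$ at *every* step with $k\tau\ge\log(2|m[f_0]-x^\star|/\epsilon)$.
- The rate in i) is optimal in the limit $\kappa\to0$, since $\|f_k-F_\alpha\|\ge(1-\tau)^k$ when $f_0$ is singular. Equality can hold in (3.1), by Proposition 5.1.
- Tracking $Z$ along the dynamics goes back to the analysis of CBO in [7]. Contractivity at large $\alpha$ is used for CBO in [10], where the fixed point is the mean of a Gaussian. Here $F_\alpha$ is in general not Gaussian, and the contraction acts on measures.

### 3.1 Estimates of the free energy

By Assumption 3.1, $\inf_{|x|\ge r}\mathcal E(x)/|x|^2>0$ for each $r>0$. Hence there is $K_r<\infty$ with
$$|x|^2\le r^2+K_r\,\mathcal E(x)\qquad\text{for all }x. \tag{3.2}$$
In particular $(1+|x|^2)e^{-\alpha\mathcal E}$ is bounded and integrable, and $\eta[f]\in\mathcal P_2$ for every $f\in\mathcal P$.

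Define $\Phi_\alpha[f]=-\alpha^{-1}\log Z[f]\in[0,\infty)$. Since $\int e^{\alpha\mathcal E}d\eta[f]=1/Z[f]$, Jensen's inequality gives $\int\mathcal E\,d\eta[f]\le\Phi_\alpha[f]$. Thus
$$M[\eta[f]]\le r^2+K_r\Phi_\alpha[f]\qquad\text{for all }r>0. \tag{3.3}$$
In the other direction, integrating (2.6) against $e^{-\alpha\mathcal E}$ and applying Jensen's inequality to $\pi_\alpha$ gives
$$Z[Q[\eta]]\ge G(0)\,I_\alpha\,e^{-(\omega_\alpha^2+M[\eta])/\sigma^2}. \tag{3.4}$$
From now on, $\eta_k=\eta[f_k]$.

**Lemma 3.1.** *We have $\omega_\alpha\to0$. Moreover, there are numbers $b_\alpha\ge0$, depending only on $\alpha,\mathcal E,\sigma$ and tending to $0$ as $\alpha\to\infty$, such that for $\alpha\ge2K_1/\sigma^2$ every solution satisfies*
$$\Phi_\alpha[f_{k+1}]\le(1-\tau/2)\,\Phi_\alpha[f_k]+(\tau/2)\,b_\alpha. \tag{3.5}$$
*Consequently, for all $r>0$ and $k\ge0$,*
$$M[\eta_k]\le r^2+K_r\big((1-\tau/2)^k\Phi_\alpha[f_0]+b_\alpha\big). \tag{3.6}$$

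*Proof.* For $\alpha\ge1$ and $t>0$ we have $e^{-\alpha t}\,\mathrm{Leb}\{\mathcal E<t\}\le I_\alpha\le I_1$. Hence $\alpha^{-1}\log I_\alpha\to0$. By Jensen's inequality,
$$\int\mathcal E\,d\pi_\alpha\le\frac2\alpha\log\frac{I_{\alpha/2}}{I_\alpha}\to0,$$
so (3.2) gives $\omega_\alpha\to0$.

Since $Z$ is linear, $\Phi_\alpha$ is convex. Using (3.4), and then (3.3) with $r=1$, we obtain
$$\Phi_\alpha[f_{k+1}]\le(1-\tau)\Phi_\alpha[f_k]+\frac\tau\alpha\Big(|\log(G(0)I_\alpha)|+\frac{\omega_\alpha^2+1+K_1\Phi_\alpha[f_k]}{\sigma^2}\Big).$$
This gives (3.5) with $b_\alpha=\frac2\alpha\big(|\log(G(0)I_\alpha)|+(\omega_\alpha^2+1)/\sigma^2\big)$. Iterating and applying (3.3) gives (3.6). ∎

### 3.2 Contraction estimate and proof of Theorem 3.1

Set $\rho=\kappa\sigma/8$ and $\lambda=1-(1-\kappa)\tau$. Choose $\alpha_0\ge2K_1/\sigma^2$ so that $\omega_\alpha\le\rho$ and $K_{\rho/2}\,b_\alpha\le\rho^2/2$ for all $\alpha\ge\alpha_0$. This choice involves only $\mathcal E$, $\sigma$ and $\kappa$.

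By (3.6), every solution then satisfies $M[\eta_k]\le\rho^2$ for large $k$. By (2.4) and (3.4), it follows that $\liminf_kZ[f_k]\ge e^{-1/32}G(0)I_\alpha$. Therefore
$$M[\eta_k]\le\rho^2\quad\text{and}\quad Z[f_k]\ge\tfrac12G(0)I_\alpha\qquad\text{for all large }k. \tag{3.7}$$

**Proposition 3.1.** *For $\alpha\ge\alpha_0$, any two solutions satisfy $\|f_k-\tilde f_k\|=O(\lambda^k)$. If $f_0,\tilde f_0\in\mathcal P_1$, then also $|m[f_k]-m[\tilde f_k]|=O(\lambda^k)$.*

*Proof.* Put $w_k=W_1(\eta_k,\tilde\eta_k)$ and $A_k=\sum_{j<k}\tau(1-\tau)^{k-1-j}w_j$. Iterating (2.4) gives
$$f_k-\tilde f_k=(1-\tau)^k(f_0-\tilde f_0)+g_k,\qquad g_k=\sum_{j<k}\tau(1-\tau)^{k-1-j}\big(Q[\eta_j]-Q[\tilde\eta_j]\big).$$
By Lemma 2.1,
$$\sup|g_k|\le2G(0)A_k/\sigma,\qquad\|g_k\|\le2A_k/\sigma,\qquad\Big|\int x\,g_k\,dx\Big|\le A_k.$$
It therefore suffices to show that $A_k=O(\lambda^k)$.

Take $k$ so large that (3.7) holds for both solutions. Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and set $\bar\phi=\int\phi\,d\tilde\eta_k$. Then $|\phi(x)-\bar\phi|\le|x|+\rho$ and $\int(\phi-\bar\phi)e^{-\alpha\mathcal E}d\tilde f_k=0$. Hence
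$$\begin{aligned}\int\phi\,d(\eta_k-\tilde\eta_k)&=\frac1{Z[f_k]}\int(\phi-\bar\phi)\,e^{-\alpha\mathcal E}\,d(f_k-\tilde f_k)\\&\le C(1-\tau)^k+\frac{4A_k}\sigma\int(|x|+\rho)\,d\pi_\alpha,\end{aligned}$$
where $C=4\sup_x\big[(|x|+\rho)e^{-\alpha\mathcal E(x)}\big]/(G(0)I_\alpha)$.

The last integral is at most $2\rho$. By Kantorovich–Rubinstein duality, $w_k\le C(1-\tau)^k+\kappa A_k$. For all large $k$ we thus have
$$A_{k+1}=(1-\tau)A_k+\tau w_k\le\lambda A_k+C(1-\tau)^k.$$
Since $1-\tau<\lambda$, this gives $A_k=O(\lambda^k)$. ∎

*Proof of Theorem 3.1.* i) Apply Proposition 3.1 to any solution and its shift $\tilde f_k=f_{k+1}$. The solution is then Cauchy in total variation, with a limit $F_\alpha\in\mathcal P$. The map $f\mapsto Q[\eta[f]]$ is continuous in this norm, because $0<e^{-\alpha\mathcal E}\le1$. Hence $F_\alpha=Q[\eta[F_\alpha]]$, and $F_\alpha\in\mathcal P_2$ by (2.5). Applying the proposition with $\tilde f_k\equiv F_\alpha$ gives the convergence of every solution, and therefore uniqueness.

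ii) Let $\eta=\eta[F_\alpha]$ and $v=d\eta/d\pi_\alpha=I_\alpha F_\alpha/Z[F_\alpha]$. By (2.6), (3.4) and (3.7),
$$0\le v\le e^{(\omega_\alpha^2+M[\eta])/\sigma^2}\le e^{1/32}<2.$$
Thus $M[\eta]\le2\omega_\alpha^2$. Substituting this back gives $v\le1+4\omega_\alpha^2/\sigma^2$. Since $|v-1|\le1$ and $\int v\,d\pi_\alpha=1$,
$$\int(v-1)^2d\pi_\alpha\le2\int(v-1)_+\,d\pi_\alpha\le8\omega_\alpha^2/\sigma^2.$$
Now $m[F_\alpha]-m[\pi_\alpha]=\int x\,(v-1)\,d\pi_\alpha$, so the Cauchy–Schwarz inequality gives the second estimate. The first follows from (2.7) with $\tilde\eta=\delta_0$.

iii) By ii), $|m[F_\alpha]|\le(1+o(1))\,\omega_\alpha$, so it suffices to bound $\omega_\alpha$. Put $\beta=d(1/q-1/p)$. Integrating over $B_{\alpha^{-1/q}}$ shows that $I_\alpha\ge c\,\alpha^{-d/q}$ for large $\alpha$. For $t\ge0$, split the integral defining $\omega_\alpha^2$ at the radii $(t/\alpha)^{1/p}$ and $R_p$, and rescale the middle part:
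$$\omega_\alpha^2\le\Big(\frac t\alpha\Big)^{2/p}+C\alpha^{\beta-2/p}\int_{|y|^p>t}|y|^2e^{-c_p|y|^p}dy+C\alpha^{d/q}e^{-\alpha\mathcal E_\infty}.$$
If $q=p$, take $t=0$. Otherwise take $t=\beta'c_p^{-1}\log\alpha$ with $\beta'>\beta$. The integral is then $\alpha^{-\beta'+o(1)}$, so the last two terms are $o(\alpha^{-2/p})$. Letting $\beta'\downarrow\beta$, we obtain
$$\omega_\alpha^p\le(\beta/c_p+o(1))\,\alpha^{-1}\log\alpha. \tag{3.8}$$

iv) By (2.5),
$$m[f_k]-(1-\tau)^km[f_0]=\sum_{j<k}\tau(1-\tau)^{k-1-j}m[\eta_j].$$
By (3.6), the squared norm of this vector is at most $r^2+K_r(\Phi_\alpha[f_0]+b_\alpha)$ for all $k$. For each $t>0$ we have $f_0(\{\mathcal E<t\})>0$ and $\Phi_\alpha[f_0]\le t-\alpha^{-1}\log f_0(\{\mathcal E<t\})$. Hence $\Phi_\alpha[f_0]\to0$. Let $\alpha\to\infty$, and then $r\to0$. ∎

**Remark 3.2.** Suppose that step $k$ uses the parameter $\alpha_k$, where $\alpha_k\uparrow\infty$ at any speed. The quantity $\Phi_\alpha[f]=-\log\|e^{-\mathcal E}\|_{L^\alpha(f)}$ is non-increasing in $\alpha$. So (3.5) gives $\Phi_{\alpha_k}[f_k]\to0$, and (3.3) gives $M[\eta_k]\to0$. By Lemma 2.1, $f_k\to\mathcal N(x^\star,\sigma^2I_d)$ in total variation for every $f_0\in\mathcal P$, and $m[f_k]\to x^\star$ for every $f_0\in\mathcal P_1$.

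## 4 Convergence analysis of the particle system

We now turn to the algorithm (2.3). We allow the mutation strength to decrease geometrically to a floor:
$$\sigma_k=\max\{\nu^k\sigma_0,\underline\sigma\},\qquad0<\nu<1,\quad0<\underline\sigma\le\sigma_0.$$
Constant mutation is the case $\underline\sigma=\sigma_0$.

**Assumption 4.1.** $f_0\in\mathcal P_2$, and there are $h_0,\mu_0,r_0>0$ such that $f_0(\{\mathcal E-\mathcal E(x^\star)\le h_0\})\ge\mu_0$ and $f_0$-almost every point of $\{\mathcal E-\mathcal E(x^\star)\le2h_0\}$ lies in $B_{r_0}(x^\star)$.

Under Assumption 3.2, a measure $f_0\in\mathcal P_2$ has this property if $x^\star\in\operatorname{supp}f_0$: take $h_0=\mathcal E_\infty/2$ and $r_0=R_p$. It also has it if its support is bounded, or if $\mathcal E$ is coercive.

**Theorem 4.1.** *Let Assumptions 3.2 and 4.1 hold. There are $C,c>0$ and $\lambda\in(0,1)$ with the following property. Let $0<\epsilon\le1/2$ and $\epsilon\le\underline\sigma\le\sigma_0$, and set*
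$$\Lambda=\big(\underline\sigma\,\epsilon^{-p/q}\big)^d.$$
*Suppose that $N\ge C\Lambda\log(1/\epsilon)$, and that the algorithm uses either Boltzmann selection with $\alpha\ge C\epsilon^{-p}\log(1/\epsilon)$ or rank selection with $s\ge C\Lambda\log(1/\epsilon)$. Then, for $1\le k\le e^{cN/\Lambda}$,*
$$\mathbb E\Big(\int|x-x^\star|^2df_k^N\Big)^{1/2}\le C(\lambda^k+\underline\sigma). \tag{4.1}$$
*If $\underline\sigma=\sigma_0$, then for the same $k$,*
$$\mathbb E\,|m[f_k^N]-x^\star|\le C\big((1-\tau)^{k-1}+\epsilon+N^{-1/2}\big). \tag{4.2}$$
*Both estimates hold for the kinetic model, with $N=\infty$ and all $k\ge1$. The constants depend only on $d,\tau,\sigma_0,\nu$, on $\int|x-x^\star|^2df_0$, and on the constants in the two assumptions.*

The proof does not compare the particles with the kinetic model. We show that a fraction of order $1/\Lambda$ of each generation lies in a small sublevel set of $\mathcal E$. Selection then places most parents near $x^\star$, and their offspring renew that fraction. This scheme follows the level-based analysis of discrete GA [8, 9]. Here the levels are matched to the mutation scale and combined with moment bounds, so as to control the whole population.

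**Remark 4.1.**

- With $\underline\sigma=\epsilon$, the whole population is within $O(\epsilon)$ of $x^\star$, in the sense of (4.1), after $O(\log(1/\epsilon))$ generations. The number of evaluations of $\mathcal E$ is
$$O\big(\epsilon^{-d(p/q-1)}\log^2(1/\epsilon)\big). \tag{4.3}$$
The same power of $\epsilon$ is achieved by the tree search of Munos [15].
- The required $N$ does not grow with $\alpha$ or $s$.
- The Ackley, Rastrigin and Styblinski–Tang functions tested in [4] all satisfy Assumption 3.2 with $q=p$, so (4.3) is polylogarithmic for them. The constants, however, grow at least exponentially with $d$.

### 4.1 Estimates of the mass of sublevel sets

**Lemma 4.1.** *Let $h>0$ and $f(\{\mathcal E\le h\})\ge\mu>0$. On $\{\mathcal E>2h\}$, the density $d\eta[f]/df$ is at most $\mu^{-1}e^{-\alpha h}$ for Boltzmann selection, and at most $4\mu^{-1}e^{-s\mu/4}$ for rank selection.*

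*Proof.* The first bound follows from $Z[f]\ge\mu e^{-\alpha h}$. In (2.2), $\int u^{s-1}df$ is the probability that the first of $s$ independent samples is among the best, so it is at least $1/s$. On $\{\mathcal E>2h\}$ we have $u\le1-\mu$. The density there is thus at most $se^{-s\mu/2}\le4\mu^{-1}e^{-s\mu/4}$. ∎

By Assumption 3.2, there are $a,b>0$ such that
$$B_{br^{p/q}}\subset\{\mathcal E\le ar^p\}\subset\{\mathcal E\le2ar^p\}\subset B_r\qquad\text{for }0<r\le\sigma_0. \tag{4.4}$$
Take $r_0,h_0$ from Assumption 4.1. For $k\ge0$ put
$$r_{k+1}=\epsilon\,\sigma_k/\underline\sigma\in[\epsilon,\sigma_k],\qquad h_{k+1}=a\,r_{k+1}^p.$$
Then $r_k\le C\sigma_k$ and $h_k\ge c\,\epsilon^p$ for all $k\ge0$. Also $0\le\log\Lambda\le C\log(1/\epsilon)$. In the rest of this section, $\eta_k=\eta[f_k^N]$.

**Lemma 4.2.** *There is $c_1>0$ with the following property. Let $\mu=c_1/\Lambda$, and let $\Omega_k$ be the event that $f_j^N(\{\mathcal E\le h_j\})\ge\mu$ for all $j\le k$. If the constant in the hypotheses of Theorem 4.1 is large enough, then $\mathbb P(\Omega_k^c)\le(k+1)e^{-N\mu/4}$, and almost surely on $\Omega_k$,*
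$$M[\eta_k]\le r_k^2+\epsilon^2M[f_k^N]. \tag{4.5}$$

*Proof.* For any given $c_1$, both bounds of Lemma 4.1 with $h=h_k$ are at most $\epsilon^2$ once the constant in the hypotheses is large. By (4.4), or Assumption 4.1 if $k=0$, we then have $d\eta_k/df_k^N\le\epsilon^2$ outside $B_{r_k}$ on $\Omega_k$. This gives (4.5), and also $\eta_k(B_{r_k})\ge3/4$.

Condition on generations $0,\dots,k$ and suppose that $\Omega_k$ holds. With probability at least $\tau/2$, a given member of generation $k+1$ is the offspring of two parents in $B_{r_k}$. In that case $|Y|\le2r_k\le C\sigma_k$, so its density on $B_{\sigma_k}$ is at least $c\,\sigma_k^{-d}$. By (4.4) and $p/q\ge1$, each member therefore lies in $\{\mathcal E\le h_{k+1}\}$ with probability at least
$$c_2\big(r_{k+1}^{p/q}/\sigma_k\big)^d\ge c_2\big(\epsilon^{p/q}/\underline\sigma\big)^d=c_2/\Lambda.$$
The constant $c_2$ does not depend on $c_1$ or on the constant in the hypotheses.

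Choose $c_1=\frac12\min\{c_2,\mu_0\}$. The $N$ members are conditionally independent, and each succeeds with probability at least $2\mu$. By Chernoff's bound, fewer than $N\mu$ succeed with probability at most $e^{-N\mu/4}$. The same holds for generation $0$. Summing over the generations completes the proof. ∎

### 4.2 Moment bounds and proof of Theorem 4.1

*Proof of Theorem 4.1.* Let $V_k=\mathbb E\big[M[f_k^N]\mathbf 1_{\Omega_{k-1}}\big]$, where $\Omega_{-1}$ is the sure event. By (2.5) and (4.5),
$$V_{k+1}\le(1-\tau+\tau\epsilon^2)V_k+\tau(r_k^2+d\sigma_k^2)\le(1-3\tau/4)V_k+C\sigma_k^2.$$
For a fixed $\lambda<1$ with $\lambda^2>\max\{1-3\tau/4,\nu^2\}$, it follows that
$$V_k\le C(\lambda^{2k}+\underline\sigma^2). \tag{4.6}$$

Next we bound the contribution of $\Omega_{k-1}^c$. Let $U_k=\max_i|X_i^{(k)}|$. Crossover does not increase the largest absolute coordinate in the population. Hence $U_k/\sqrt d$ is at most $U_0$ plus the sum, over the first $k$ steps, of the norms of the largest mutations. This gives $(\mathbb EU_k^2)^{1/2}\le Ck\sqrt N$. For $1\le k\le e^{N\mu/24}$, Lemma 4.2 and the lower bound on $N$ yield
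$$\mathbb E\big[U_k\mathbf 1_{\Omega_{k-1}^c}\big]\le Ck^{3/2}\sqrt N\,e^{-N\mu/8}\le C\mu^{-1/2}e^{-N\mu/32}\le\epsilon. \tag{4.7}$$
Estimates (4.6) and (4.7) prove (4.1).

Now let $\underline\sigma=\sigma_0$, so that $r_j=\epsilon$ for $j\ge1$. Write
$$m[f_{j+1}^N]=(1-\tau)\,m[f_j^N]+\tau\,m[\eta_j]+\Delta_{j+1}.$$
Conditionally on the past, $\Delta_{j+1}$ is an average of $N$ independent centered variables. Thus $\mathbb E[|\Delta_{j+1}|^2\mathbf 1_{\Omega_j}]\le V_{j+1}/N\le C/N$. By (4.5) and (4.6), $\mathbb E[|m[\eta_j]|\mathbf 1_{\Omega_j}]$ is at most $C$ for $j=0$ and at most $C\epsilon$ for $j\ge1$. Iterating, we get
$$\mathbb E\big[|m[f_k^N]|\mathbf 1_{\Omega_{k-1}}\big]\le C\big((1-\tau)^{k-1}+\epsilon+N^{-1/2}\big).$$
Adding (4.7) proves (4.2).

For the kinetic model, the proof of Lemma 4.2 gives $f_k(\{\mathcal E\le h_k\})\ge2\mu$ for all $k$ by induction. The same computations then apply, with no exceptional event and with $\Delta_j=0$. ∎

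## 5 Optimality of the results

### 5.1 Accuracy of the steady state and number of evaluations

We first show that both the logarithm and the constant in (3.1) are needed.

**Proposition 5.1.** *For all $d\ge1$, $0<q<p$ and $c_p>0$, there is an objective satisfying Assumptions 3.1 and 3.2 for which equality holds in (3.1). For $q=1$ it also satisfies the hypotheses of [4].*

*Proof.* By rescaling $\alpha$, we may take $c_p=1$. Let $r_j=4^{-j!}$, $D_j=B_{r_j/j}(r_je_1)$ and $D=\{0\}\cup\bigcup_{j\ge2}D_j$. Define
$$\mathcal E(x)=\min\{|x|,1\}^p+\operatorname{dist}(x,D)^q+(|x|-1)_+^2.$$
This function satisfies the stated assumptions, with $R_p=1$ and $c_q=2$.

Fix $0<\beta'<\beta=d(1/q-1/p)$ and take $\alpha=\alpha_j=\beta'p\,r_j^{-p}\log(1/r_j)$. Then $\alpha r_j^p/\log\alpha\to\beta'$, and
$$\int_{D_j}e^{-\alpha\mathcal E}dx\ge c\,(r_j/j)^d\,e^{-\alpha r_j^p(1+1/j)^p}=r_j^{\,d+\beta'p+o(1)}.$$
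Let $D_j'=B_{2r_j/j}(r_je_1)$. We classify the points $x\notin D_j'$ by a nearest point of $D$.

- If that point is in $D_j$, then $\mathcal E(x)\ge(r_j/j)^q$. If it is in $D_i$ with $i<j$, then $|x|+\operatorname{dist}(x,D)\ge r_{j-1}/2$, so $\mathcal E(x)\ge(r_{j-1}/4)^p\ge(r_j/j)^q$ for large $j$. These points contribute at most $I_1e^{-(\alpha-1)(r_j/j)^q}$ to $I_\alpha$. Since $q<p$, this is smaller than any power of $r_j$.
- Otherwise $\operatorname{dist}(x,D)\ge|x|-2r_{j+1}$. Since $r_{j+1}\le\alpha^{-1/q}$ for large $j$, these points contribute at most $C\alpha^{-d/q}=r_j^{\,d+\beta p+o(1)}$.

Hence $\pi_\alpha(D_j')\to1$. By (3.8), $\omega_\alpha=O(r_j)$, so the Cauchy–Schwarz inequality gives $m[\pi_\alpha]=r_je_1+o(r_j)$. By Theorem 3.1 ii), the same holds for $m[F_\alpha]$. The left side of (3.1) is therefore at least $\beta'$, for every $\beta'<\beta$. ∎

The next bound uses the classical device of hiding a narrow well, as in [16].

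**Proposition 5.2.** *Let $q<p$ and $0<\epsilon\le1/8$. There is a family of objectives, satisfying Assumption 3.2 with constants depending only on $p$, with the following properties.*

*i) Suppose a randomized algorithm with $n$ evaluations returns a point of $B_\epsilon(x^\star)$ with probability at least $1/2$ on each member of the family. Then $n\ge\frac14(4\epsilon)^{-d(p/q-1)}$.*

*ii) If that algorithm is (2.3), run for $k$ steps with the schedule of Section 4 from a fixed $f_0$ with bounded density, then $N(k+1)\ge c\Lambda$, where $c=c(d,p,q,\sigma_0,f_0)>0$.*

*Proof.* Let $r=4\epsilon$. For $z\in B_r$ set
$$\mathcal E_z(x)=\min\{r^p,|x-z|^q\}+\operatorname{dist}(x,B_r)^q+(|x|-1)_+^2.$$
For every $x$, either $r\ge|x-z|/3$ or $\operatorname{dist}(x,B_r)\ge|x-z|/3$. It follows that Assumption 3.2 holds with $x^\star=z$, $R_p=1/2$, $c_p=3^{-p}$, $c_q=2$ and $\mathcal E_\infty=6^{-p}$.

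Outside $B_{r^{p/q}}(z)$, the function $\mathcal E_z$ equals the function $\bar{\mathcal E}$ obtained by replacing the minimum with $r^p$. Run the algorithm on $\bar{\mathcal E}$, and draw $z$ uniformly from $B_r$, independently of the run. With the same random choices, the run on $\mathcal E_z$ is identical unless some query falls in $B_{r^{p/q}}(z)$. Each query does so with probability at most $r^{d(p/q-1)}$. The output on $\bar{\mathcal E}$ lies in $B_\epsilon(z)$ with probability at most $4^{-d}$. Hence $\frac12\le\frac14+n\,r^{d(p/q-1)}$, which is i).

In case ii), each of the $N(k+1)$ individuals has a density bounded by $C\underline\sigma^{-d}$. It falls in $B_{r^{p/q}}(z)$ with probability at most $C/\Lambda$, and the same argument applies. ∎

For $f_0$ uniform on $B_1$, the constants of Theorem 4.1 are uniform over this family. So no algorithm can improve the worst-case cost (4.3) by more than a factor of order $\log^2(1/\epsilon)$.

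### 5.2 Necessity of quadratic growth

**Proposition 5.3.** *Let $\gamma=(\frac12,\dots,\frac12)$ and $\sigma_k\equiv\sigma$. Suppose that $\mathcal E\ge0$ and that $\mathcal E(x)=v_j+|x-z_j|^2$ on $B_{|z_j|/2}(z_j)$, where $|z_j|\to\infty$ and $v_j=o(|z_j|^2)$. For every large $\alpha$ and all $j\ge j_0(\alpha)$, the solution of (2.4) with Boltzmann selection and $f_0=\delta_{z_j}$ satisfies $\sup_k|m[f_k]-z_j|\le6\sigma$.*

For $z_j=4^je_1$ these balls are disjoint. Such an $\mathcal E$ can then be chosen to satisfy Assumption 3.2 and to exceed, outside a compact set, any given continuous function that is $o(|x|^2)$. Thus no subquadratic lower bound suffices for Theorem 3.1 i).

*Proof.* Move $z_j$ to the origin and subtract $v_j$ from $\mathcal E$. Then $\mathcal E\ge-v_j$, and $\mathcal E=|x|^2$ on $B_R$ with $R=|z_j|/2$. Put $t=1/(24\sigma^2)$, and assume $\alpha\ge\max\{1,t\}$ and $R\ge1$.

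Suppose that $\int e^{t|x|^2}d\eta\le3$. By Jensen's inequality, $M[\eta]\le27\sigma^2$. We claim that $f=Q[\eta]$ satisfies
$$Z[f]\ge\zeta:=c\,\alpha^{-d/2},\qquad\int e^{3t|x|^2/2}df\le9\cdot2^{d/2}, \tag{5.1}$$
with $c=c(d,\sigma)\in(0,1]$. The first bound follows by integrating (2.6) over $B_{\alpha^{-1/2}}$. The second follows from
$$\tfrac32t|Y+\sigma\xi|^2\le2t|Y|^2+6t\sigma^2|\xi|^2\le t|x|^2+t|x_*|^2+\tfrac14|\xi|^2.$$

Conversely, let $f\in\mathcal P$ satisfy (5.1). Then $\int_{B_R}e^{\alpha|x|^2}d\eta[f]\le1/\zeta$. Using Hölder's inequality on $B_R$ and (5.1) outside it, we get
$$\int e^{t|x|^2}d\eta[f]\le\zeta^{-t/\alpha}+9\cdot2^{d/2}\,\zeta^{-1}e^{\alpha v_j-tR^2/2}.$$
The first term is at most $2$ for large $\alpha$. The second is then at most $1$ for large $j$.

Condition (5.1) holds for $\delta_0$ and is preserved by convex combinations. By induction it holds for every $f_k$. Hence $|m[\eta_k]|\le6\sigma$ for all $k$, and the claim follows from (2.5). ∎

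### 5.3 Escape of finite populations

We finally show that Theorem 4.1 cannot hold for all times, even under the hypotheses of [4]. Let $d=1$ and $\theta=1/200$. Let $\mathcal E$ be the even function that equals $x^2$ on $[-1,1]$ and, for $x\ge1$, interpolates linearly between the values
$$\mathcal E(R)=R^2,\qquad\mathcal E((1+\theta)R)=8R^2,\qquad R=1,2,4,8,\dots$$
Then $x^2/4\le\mathcal E(x)\le8x^2$, and $2|x|\le|\mathcal E'(x)|\le7|x|/\theta$ almost everywhere. The hypotheses of [4] therefore hold, and Theorem 3.1 applies. Moving away from the origin, one meets short ascents followed by long descents. A finite population crosses the short ascent ahead of it more easily than it climbs back up the long slope behind it.

**Theorem 5.1.** *For this objective, consider (2.3) with Boltzmann selection, $\tau=1$ and $\sigma_k\equiv\sigma$. For all $N\ge2$, $\alpha,\sigma>0$, $\gamma\in[0,1]$ and every initial population, $|m[f_k^N]|\to\infty$ in probability as $k\to\infty$.*

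*Proof.* Let $S_k$ be the list of the $2N$ parents drawn from generation $k$. This is a Markov chain. Let $L_k$ be its smallest entry, and call $S_k$ *pure* if all its entries are equal. Generation $k+1$ consists of points $X_i=Y_i+\sigma\xi_i$ with $Y_i\ge L_k$. Hence
$$L_{k+1}\ge L_k+\sigma\min_i\xi_i. \tag{5.2}$$
Constants below may depend on $N,\alpha,\sigma$.

*Step 1: selection far from the origin.* We claim that, as $L=L_k\to\infty$ and uniformly in $S_k$, all entries of $S_{k+1}$ equal the best $X_i$ with conditional probability $1-o(1)$.

All $X_i$ exceed $L/2$ with probability $1-o(1)$. For any $v$, the set $\{x>L/2:|\mathcal E(x)-v|\le\sqrt L\}$ meets a bounded number of linear pieces, because $x^2/4\le\mathcal E\le8x^2$. On this set $|\mathcal E'|\ge L$, so it has length $O(L^{-1/2})$. The $X_i$ are conditionally independent with densities at most $1/\sigma$. Thus the values $\mathcal E(X_i)$ are pairwise more than $\sqrt L$ apart with probability $1-o(1)$. In that case each parent is the best individual, except with probability at most $Ne^{-\alpha\sqrt L}$.

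*Step 2: a drift inequality.* Let $R$ be a large power of $2$. Put $y=(1+2\theta)R/2$ and $z=(1+3\theta)R$, and let $T$ be the first $k$ with $L_k\notin[y,z)$. Set
$$n=\lfloor N/2\rfloor,\qquad a=n/\sigma,\qquad H=\tfrac54\,\mathbb Ee^{-n\min_i\xi_i}>1.$$
Define $V_k=e^{a(R-L_k)}$ if $S_k$ is pure, and $V_k=He^{a(R-L_k)}$ otherwise. Grouping the $\xi_i$ in pairs gives
$$\mathbb Ee^{-n\max_i\xi_i}\le\big(\mathbb Ee^{-\max(\xi_1,\xi_2)}\big)^n=\big(2\sqrt e\;\mathbb P(\xi_1>1/\sqrt2)\big)^n\le\tfrac45.$$

By (5.2) and the Cauchy–Schwarz inequality, an event of conditional probability $o(1)$ contributes $o(1)V_k$ to $\mathbb E[V_{k+1}|S_k]$. For $k<T$ there are three cases, with $o(1)$ uniform as $R\to\infty$.

- If $S_k$ is not pure, Step 1 and (5.2) give $\mathbb E[V_{k+1}|S_k]\le(\frac45+o(1))V_k$.
- Suppose $S_k$ is pure and $L_k\le(1-\theta)R$. With probability $1-o(1)$, all $X_i=L_k+\sigma\xi_i$ lie in $[(1+\theta)R/2,R]$, where $\mathcal E$ decreases. By Step 1, with probability $1-o(1)$ the list $S_{k+1}$ is pure and $L_{k+1}=L_k+\sigma\max_i\xi_i$. The same bound follows.
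- If $L_k>(1-\theta)R$, then (5.2) gives $\mathbb E[V_{k+1}|S_k]\le b:=H^2e^{a\theta R}$.

For large $R$ we thus have $\mathbb E[V_{k+1}|S_k]\le0.9\,V_k+b$ on $\{k<T\}$. Hence, for any given $S_0$,
$$\mathbb E[V_k\mathbf 1_{T\ge k}]\le0.9^kV_0+10\,b. \tag{5.3}$$

*Step 3: the chain exits to the right.* Suppose that $L_0\ge z/2$, and let $t=\lfloor e^{aR/4}\rfloor$. Since $V_k\ge e^{a(R-y)}$ when $L_k<y$, summing (5.3) gives
$$\mathbb P(T\le t,\ L_T<y)\le10He^{-a\theta R/2}+10(t+1)H^2e^{-a(1/2-2\theta)R}\le Ce^{-cR}.$$

It remains to bound $\mathbb P(T>t)$. From any state with $L_0\in[y,z)$, the right side of (5.3) is at most $11b$ after $\ell_1=O(R)$ steps. By Markov's inequality,
$$\mathbb P\big(T>\ell_1,\ L_{\ell_1}<(1-2\theta)R\big)\le11H^2e^{-a\theta R}\le\tfrac12.$$
Suppose that $L_{\ell_1}\ge(1-2\theta)R$, and that all $\xi_i\ge1$ during the next $\ell_2=\lceil5\theta R/\sigma\rceil$ steps. Then $L_k$ reaches $[z,\infty)$, by (5.2). Since $\mathbb P(\xi_1\ge1)>e^{-2}$ and $N\le3n$, these mutations have probability at least $e^{-2N\ell_2}\ge c\,e^{-30\theta aR}$.

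Each block of $\ell_1+\ell_2=O(R)$ steps therefore produces an exit with conditional probability at least $c\,e^{-0.15aR}$. As $0.15<1/4$, we get $\mathbb P(T>t)\le Ce^{-cR}$. Altogether,
$$\mathbb P(T<\infty,\ L_T\ge z)\ge1-Ce^{-cR}\qquad\text{whenever }L_0\ge z/2. \tag{5.4}$$

*Step 4: conclusion.* Apply (5.4) successively with $R,2R,4R,\dots$, using the strong Markov property. The failure probabilities are summable. Hence there is $z_*$ such that $L_k\to\infty$ with probability at least $1/2$ from any state with $L_0\ge z_*$.

From an arbitrary state, the next state is pure with probability at least $N^{-2N}$. By symmetry we may assume that its value is nonnegative. By (5.2), the state after that has all entries at least $z_*$ with probability at least $\mathbb P(\sigma\xi_1\ge z_*)^N$.

Consider the event that the entries of $S_k$ all tend to $+\infty$ or all tend to $-\infty$. We have shown that its conditional probability, given any finite history, is bounded below by a positive constant. By Lévy's zero–one law, it has probability one. Finally, $m[f_{k+1}^N]$ is a convex combination of the entries of $S_k$ plus an $\mathcal N(0,\sigma^2/N)$ variable. The claim follows. ∎

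For $\alpha\ge\alpha_0$ the kinetic model converges to $F_\alpha$ on this objective, while every finite population leaves each compact set. Propagation of chaos is therefore not uniform in time under the hypotheses of [4].

## 6 Conclusions

Under strong Boltzmann selection, the kinetic GA has a single, globally attracting steady state. Quadratic growth is the borderline condition for this, and (3.1) gives the exact worst-case error of the mean. The algorithm itself converges with Boltzmann or rank-based selection. With decreasing mutation, its cost has the best possible dependence on the accuracy, up to logarithms. These guarantees last for a time exponential in the population size, and in general they do not last forever.

Several questions remain open. Our rank-based result needs a large order $s$, so it does not cover the linear ranking $s=2$. We have not treated objectives with several global minimizers, and we have not optimized the dependence on the dimension. It would also be useful to find conditions on $\mathcal E$ at infinity that exclude the escape in Theorem 5.1.
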